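# A CONVERSE TO BOLTYANSKIY'S THEOREM ON THE CONE OF ATTAINABILITY

Claude

*Autonomous unpublished manuscript*

This note starts from Boltyanskiy's proof of the maximum principle [1]. That proof enlarges an earlier cone of variations and shows that a trajectory is not time-optimal if the enlarged cone is the whole space. The cone is computed from the values and first derivatives of the right-hand side along the trajectory. We determine how much can be deduced from these data. We construct a still larger cone, in general not convex, and prove that it is the whole space *if and only if* the trajectory is non-optimal for every continuously differentiable system with the same data. The control set is compact, and the trajectory is a simple piecewise smooth arc satisfying the two nondegeneracy conditions (II), (III) below. Neither normality nor uniqueness of the adjoint vector is assumed.

Consider the system
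\[
\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in U, \tag{1}
\]
where \(U\) is a compact metric space and \(f\), \(f_x\) are continuous. Measurable controls are admitted. Fix a piecewise continuous control \(u(t)\), \(0\le t\le T\), and a corresponding trajectory \(x(t)\), with image \(\Gamma\). The trajectory is *optimal* if \(x(T)\) cannot be reached from \(x(0)\) in less time.

A system \(\tilde f\) of the same class is *tangent* to (1) if \(\tilde f=f\) and \(\tilde f_x=f_x\) on \(\Gamma\times U\). We call \(x(t)\) *realizable* if it is optimal for at least one tangent system. The problem is to find a criterion for realizability. Such a criterion is a necessary condition for optimality, and it implies every other necessary condition that is valid for this class of systems and involves only \(f\) and \(f_x\) on \(\Gamma\times U\).

Put \(p_\pm(t)=\dot x(t\pm0)\). At \(t=0\) and \(t=T\) both symbols denote the one limit that exists. The instants \(\tau_1,\dots,\tau_k\) at which \(p_-\ne p_+\) are the *corners*. Let \(V(t)\) be the convex hull of \(f(x(t),U)\). Let \(F_\pm(t)\) be its smallest face containing \(p_\pm(t)\), and \(F(t)\) its smallest face containing both vectors. We assume throughout:

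**(I)** The map \(x(t)\) is injective and \(\dot x(t)\) is piecewise Lipschitz.

**(II)** For each \(t\), on the set of \(v\) with \(f(x(t),v)\in F(t)\), the matrix \(f_x(x(t),v)\) is an affine function of the velocity \(f(x(t),v)\).

**(III)** There is a Lipschitz row vector \(\theta(t)\) such that \(\theta(t)f(x(t),v)\le\theta(t)p_\pm(t)=1\) for all \(t\) and \(v\).

For a system \(f=f_0+\sum u^if_i\) with any compact \(U\subset\mathbb R^m\), condition (II) holds if \(f_1,\dots,f_m\) are independent on \(\Gamma\). Both (II) and (III) hold if \(f_0,\dots,f_m\) are independent there. For a general system, (III) holds along every extremal with positive Hamiltonian. Condition (II) holds along every extremal at each instant of which the maximizing controls have affinely independent velocities.

Since \(\theta(t)\) equals 1 on \(F(t)\), the affine function in (II) extends to a linear function \(J\) on the span of \(F(t)\). On this span put
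\[
[p,q]=J(q)p-J(p)q .
\]
For two velocities of (1) lying in \(F(t)\), this is the Lie bracket of the corresponding fields at \(x(t)\).

Let \(\Phi(t)\) be the transition matrix from \(t\) to \(T\) of the equation \(\dot y=f_x(x(t),u(t))y\). The closure \(K_0\) of the cone of [1] is the closed convex cone generated by
\[
-p_-(T),\qquad \Phi(t)\bigl(f(x(t),v)-p_\pm(t)\bigr)\quad(0\le t\le T,\ v\in U). \tag{2}
\]
Let \(K_1\) be the closed convex cone generated by (2) together with
\[
\Phi(t)[p,q],\qquad p,q\in F_+(t)\ \text{ or }\ p,q\in F_-(t),\quad 0\le t\le T. \tag{3}
\]

The remaining variations are concentrated at the corners. They correspond to groups of adjacent needles whose linear effects cancel. A *packet* at a corner \(\tau\) is a Lipschitz path \(X(s)\), \(s\in\mathbb R\), such that \(X'(s)\in F(\tau)\) almost everywhere and \(X(s)=sp_\pm\) for \(|s|\ge h\). Here and below the sign is that of \(s\). We call any such \(h\) a half-length of the packet. With \(Y(s)=X(s)-sp_\pm\), put
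\[
w(X)=\frac12\int[X,X']\,ds=\int\Bigl(s[p_\pm,Y']+\frac12[Y,Y']\Bigr)ds. \tag{4}
\]
The second expression follows by integration by parts. The dilation \(X\mapsto\sqrt a\,X(s/\sqrt a)\) multiplies \(w\) by \(a\).

Let \(W\) be the cone of all sums \(\sum_j\Phi(\tau_j)w(X_j)\), with one packet \(X_j\) at each corner. If there are no corners, \(W=\{0\}\). We call \(\max_j|X_j(0)|\) the *height* of such a sum. The *complete cone of attainability* is
\[
K=K_1+W .
\]
It is the same for all tangent systems.

The adjoint vectors are the rows \(\psi(t)=\psi(T)\Phi(t)\). The row \(\psi(T)\) is nonpositive on \(K_0\) exactly when
\[
H(t):=\max_{v\in U}\psi(t)f(x(t),v)=\psi(t)p_\pm(t)\ \text{ for all }t,\qquad H(T)\ge0. \tag{5}
\]
The maximum principle asserts that (5) has a solution \(\psi\neq0\). Write \(b(t,v)=f(x(t),v)-\dot x(t)\).

**Lemma 1.** *Let \(\psi\) satisfy (5), fix \(\tau\), and put \(\beta_\pm(v)=f_x(x(\tau),v)p_\pm-J(p_\pm)f(x(\tau),v)\). As \(t\to\tau\pm0\), uniformly in \(v\),*
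\[
\psi(t)b(t,v)=\psi(\tau)\bigl(f(x(\tau),v)-p_\pm\bigr)+(t-\tau)\psi(\tau)\beta_\pm(v)+o(t-\tau). \tag{6}
\]
*Moreover,*
\[
\pm\Phi(\tau)[p_\pm,p]\in K_0\qquad\text{for all }p\in F(\tau). \tag{7}
\]
*For the upper sign we take \(\tau<T\), and for the lower sign \(\tau>0\).*

*Proof.* The function \(\psi(t)f(x(t),v)\) has one-sided derivative \(\psi(\tau)\beta_\pm(v)\) at \(\tau\), uniformly in \(v\). The function \(\beta_\pm\) is continuous and vanishes at \(u(\tau\pm0)\). Taking first \(v=u(\tau\pm0)\) and then \(v=u(t)\), we obtain \(H(t)=H(\tau)+o(t-\tau)\). This gives (6).

If \(f(x(\tau),v)\in F(\tau)\), the first term on the right of (6) vanishes, while the left side is nonpositive. Hence \(\pm\psi(\tau)[p_\pm,p]\le0\) on \(F(\tau)\). This holds for every solution of (5), so (7) follows by separation. ∎

Let \(L\) be the span of \(K_1\), let \(\pi\) be the projection onto \(\mathbb R^n/L\), and let \(\operatorname{ri}K_1\) be the interior of \(K_1\) in \(L\). The effects of two packets at one corner cannot in general be added, but they can be added modulo \(L\). This fact will replace the convexity lemma of [1].

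**Lemma 2.** *Suppose \(K\) lies in no hyperplane. For each sum \(w\in W\) of height \(N\) there is a continuous family \(w_\omega\in W\), defined for \(\omega\in\mathbb R^n/L\), \(|\omega|\le1\), such that*
\[
\pi w_\omega=\pi w+\omega,\qquad |w_\omega-w|\le M(1+N)\sqrt{|\omega|}, \tag{8}
\]
*where \(M\) does not depend on \(w\).*

*Proof.* Let \(X\), \(Z\) be packets at one corner \(\tau\), and let \(Z\) have half-length \(h\). Insert \(Z\) into \(X\) by forming the path
\[
(X*Z)(s)=\begin{cases}X(s+h)-hp_-,& s\le-h,\\ X(0)+Z(s),&|s|\le h,\\ X(s-h)+hp_+,& s\ge h.\end{cases}
\]
Reverse \(Z\) by putting \(\check Z(s)=h(p_+-p_-)-Z(-s)\) for \(|s|\le h\). Both operations give packets, and (4) yields
\[
w(X*Z)=w(X)+w(Z)+h[X(0),p_-+p_+],\qquad w(\check Z)=-w(Z)-h^2[p_-,p_+]. \tag{9}
\]
By (7), the map \(\pi\Phi(\tau)\) annihilates the last term of each formula.

The hypothesis allows us to choose packets \(Z_l\), at corners \(\tau_{j(l)}\), such that the vectors \(\pi\Phi(\tau_{j(l)})w(Z_l)\) form a basis of \(\mathbb R^n/L\). Let \(\omega_l\) be the coordinates of \(\omega\) in this basis. For each \(l\) in turn, take \(Z_l\) if \(\omega_l>0\) and \(\check Z_l\) if \(\omega_l<0\), dilate it with \(a=|\omega_l|\), and insert it into the packet at \(\tau_{j(l)}\). The inserted half-lengths, and the changes of \(X_j(0)\), are \(O(\sqrt{|\omega|})\). Continuity and (8) now follow from (9). ∎

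**Lemma 3.** *The equality \(K=\mathbb R^n\) holds if and only if \(K\) lies in no hyperplane and \(W\) meets \(-\operatorname{ri}K_1\). In this case there are finitely many vectors \(z_i\) of the forms (2), (3), with \(z_0=-p_-(T)\), such that on some ball \(|q|\le r_0\)*
\[
q=\sum_i a_i(q)z_i+w_{\pi q}. \tag{10}
\]
*Here the \(a_i\) are continuous and positive, and \(w_\omega\) is a family from Lemma 2.*

*Proof.* Suppose \(K=\mathbb R^n\). Take \(e\in\operatorname{ri}K_1\) and write \(-e=z+w\) with \(z\in K_1\), \(w\in W\). Then \(-w=e+z\in\operatorname{ri}K_1\).

Conversely, let \(K\) lie in no hyperplane, and let \(w\in W\), \(-w\in\operatorname{ri}K_1\). Choose generators \(z_i\) that span \(L\) and include \(z_0\). A convex set and its closure have the same relative interior. So for small \(\eta>0\) the vector \(-w-\eta\sum z_i\) is a finite nonnegative combination of generators. After enlarging the list, \(-w=\sum a_iz_i\) with all \(a_i>0\).

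By (8), the vector \(q-w_{\pi q}\) lies in \(L\), depends continuously on \(q\), and equals \(-w\) at \(q=0\). This gives (10). The cone \(K\) therefore contains a ball about the origin and is the whole space. ∎

**Theorem 1.** *Assume (I)–(III). If \(K=\mathbb R^n\), then \(x(t)\) is not optimal for any system tangent to (1).*

*Proof.* Fix a tangent system. We use relaxed controls, that is, measurable families of probability measures on \(U\). On a bounded interval they form a convex compact metrizable set in the weak topology. The piecewise constant ordinary controls are dense in it, and the trajectory depends continuously on the control in the uniform norm [2, Chs. IV, VI].

By measurable selection, every packet satisfies \(X'(s)=\int f(x(\tau),v)\,d\mu_s(v)\) for a relaxed control \(\mu_s\) that equals \(u(\tau\pm0)\) for large \(|s|\). Since \(F(\tau)\) is a face, \(\mu_s\) is carried by the controls named in (II). Hence the \(\mu_s\)-mean of \(f_x(x(\tau),v)\) is \(J(X'(s))\). The operations of Lemma 2 can be performed on the controls, which then depend weakly continuously on \(\omega\).

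The vectors (3) are produced by *straight* packets. These are defined like packets at a corner, but with both \(p_-\) and \(p_+\) replaced by one of them, say \(p_+\), and with \(F\) replaced by \(F_+\). Indeed, \(p_+\) is a relative interior point of \(F_+\), so \(Y\) may be any sufficiently slow loop parallel to \(F_+\). Let \(Y\) run round the triangle \(0,\ p-p_+,\ q-p_+\), then repeat this motion with the opposite sign, and finally equal \(\chi(s)(p-q)\), where \(\chi\) has compact support and integral 1. Then
\[
w=[p-p_+,q-p_+]+[p-q,p_+]=[p,q].
\]

Now apply the control of a packet on the interval \(t=\tau+\sqrt\varepsilon\,(c+s)\), \(|s|\le h\). For a packet at a corner take \(c=0\). For a straight packet choose the constant \(c\) so that the interval lies on the proper side of \(\tau\). Suppose the varied trajectory \(\bar x\) enters the interval at distance \(O(\varepsilon)\) from \(x\). On the interval,
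\[
\bar x(t)-x(\tau)=\sqrt\varepsilon\,(cp_\pm+X(s))+o(\sqrt\varepsilon),
\]
and the same holds for \(x(t)\) with \(X^0(s)=sp_\pm\) in place of \(X\).

Expand both equations to first order at \(x(\tau)\), integrate, and subtract. The terms containing \(c\) cancel, because \(J\) is linear and \(X\), \(X^0\) have the same ends. Also \(J(X')X=\frac12[X,X']+\frac12(J(X)X)'\). Thus \(\bar x-x\) changes across the interval by
\[
\varepsilon w(X)-\int\bigl(f(x(\tau),u(t))-p_\pm\bigr)dt+o(\varepsilon). \tag{11}
\]
The integral is \(O(\varepsilon)\) by (I), and its image under \(\Phi(\tau)\) belongs to \(K_0\) by (2).

We realize (10) as follows. A vector \(z_i\), \(i\ge1\), of the form (2) is given a needle of length \(\varepsilon a_i(q)\). A vector of the form (3) is given a straight packet dilated with \(a=a_i(q)\). At the corners we use the packets of \(w_{\pi q}\). All intervals are taken disjoint, inside \([0,T-\sqrt\varepsilon]\), and within \(O(\sqrt\varepsilon)\) of their instants, on the proper side.

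The numbers \(c\) and \(h\) can be chosen independent of \(q\). Then the sum \(R_\varepsilon\in K_0\) of the transported integrals in (11) does not depend on \(q\) either. Along some sequence \(\varepsilon\to0\) we have \(R_\varepsilon/\varepsilon\to R\in K_0\). Add finitely many further needles, at other instants, with total effect \(\varepsilon R'+o(\varepsilon)\), where \(|R'-R|<r_0/4\). Stop the motion at the time \(T-\varepsilon a_0(q)\). By (10) and (11), uniformly in \(q\),
\[
\varepsilon^{-1}\bigl(\bar x(T-\varepsilon a_0(q))-x(T)\bigr)=q+R'-R+o(1). \tag{12}
\]
Fix \(\varepsilon\) so that the right side differs from \(q\) by less than \(r_0/2\).

It remains to pass to ordinary controls. A partition of unity \(\chi_l(q)\) approximates our family uniformly by mixtures, with weights \(\chi_l(q)\), of finitely many piecewise constant controls. Divide \([0,T]\) into many equal parts, and on each part use these controls successively in the proportions \(\chi_l(q)\). For the resulting family the left side of (12) is continuous in \(q\) and differs from \(q\) by less than \(r_0\). By Brouwer's theorem it vanishes at some \(q\). Since \(a_0(q)>0\), the point \(x(T)\) is reached in time less than \(T\). ∎

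We compare this with earlier conditions. A solution of (5) is nonpositive on \(K_1\) when
\[
\psi(t)[p,q]=0\qquad\text{for all }t\text{ and all }p,q\in F_+(t)\text{ or }p,q\in F_-(t). \tag{13}
\]
This is a form of Goh's condition [3]. A version for control-affine systems with \(C^1\) fields and controls that need not be interior is proved by Angrisani and Rampazzo [4]. Nonpositivity on \(W\) means that
\[
\psi(\tau)\int[X,X']\,ds\le0\qquad\text{for every packet }X\text{ at every corner }\tau. \tag{14}
\]
Sums of brackets of this kind occur in the second-order test of Agrachev and Gamkrelidze for bang-bang controls [5]. Integrals over cycles occur in Dmitruk's conditions for singular controls [6], and sufficient conditions at a double switching are given in [7]. Bianchini and Kawski [8] showed that needle variations of higher order need not be summable. Theorem 1 applies in spite of this obstacle.

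The main result is that no further condition can be drawn from the same data.

**Theorem 2.** *Assume (I)–(III). The trajectory \(x(t)\) is realizable if and only if \(K\neq\mathbb R^n\). In that case it is the only optimal trajectory from \(x(0)\) to \(x(T)\) for a system*
\[
\dot x=\lambda(x)\bigl(f(x,u)+g(x)\bigr),
\]
*where \(g\) is a \(C^1\) field vanishing on \(\Gamma\) together with its derivative, and \(\lambda\) is a smooth function equal to 1 near \(\Gamma\).*

The necessity is Theorem 1. For the sufficiency we must show that arbitrary nearby motions, however fast they oscillate, produce nothing beyond \(K\). This takes two lemmas. The first says that between the corners the term bilinear in the variations of control and state is bounded above, up to a small error, by a total derivative.

**Lemma 4.** *Let \(G\) be a compact set of pairs \((b,a)\), each consisting of a column and a row. Let the convex hull \(V\) of the columns contain 0, and let \(F\) be its smallest face containing 0. Suppose that \(a=\Lambda(b)\) whenever \((b,a)\in G\), \(b\in F\), where \(\Lambda\) is linear on the span of \(F\) and \(\Lambda(b)b'=\Lambda(b')b\) on this span. Then for each \(\delta>0\) there is a \(C^1\) function \(P\), positively homogeneous of degree 2, such that*
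\[
ay\le\nabla P(y)\,b+\delta|y|\qquad\text{for all }(b,a)\in G,\ y\in\mathbb R^n.
\]

*Proof.* Suppose first that \(V=F\). Write \(y=y_1+y_2\), with \(y_1\) in the span of \(F\) and \(y_2\) orthogonal to it. Then \(P=\frac12\Lambda(y_1)y_1+\Lambda(y_1)y_2\) satisfies \(\nabla P(y)b=ay\).

If \(V\neq F\), we use induction on \(\dim V\). There is a unit row \(\ell\) that is nonnegative and not identically zero on \(V\). The pairs with \(\ell b=0\) satisfy the hypotheses in a smaller dimension, and so have a function \(P_0\). By compactness there is \(N\ge0\) such that, on all of \(G\),
\[
ay\le\nabla P_0(y)b+2\delta|y|+N(\ell b)|y|.
\]
For \(\kappa>0\) put \(s=\ell y/|y|\), \(\eta(s)=\kappa\arctan(s/\kappa)\), and
\[
Q(y)=|y|^2\eta(s)+\kappa^{-1}(\ell y)|\ell y| .
\]
Then
\[
\nabla Q(y)b=\bigl(\eta'(s)+2|s|/\kappa\bigr)(\ell b)|y|+\bigl(2\eta(s)-s\eta'(s)\bigr)\langle y,b\rangle\ \ge\ (\ell b)|y|-4\kappa|b||y| .
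\]
For small \(\kappa\), the function \(P=P_0+NQ\) has the required property with \(3\delta\) in place of \(\delta\). ∎

Let \(d\) denote the distance to \(\Gamma\). From now on \(M\) denotes various constants. By (III),
\[
t-t'-\theta(t')\bigl(x(t)-x(t')\bigr)=O(|t-t'|^2).
\]
Together with injectivity, this shows that \(t\) is a Lipschitz function on \(\Gamma\). We use two forms of Whitney's extension theorem [9, Ch. VI].

First, a function and a Lipschitz candidate for its gradient on a compact set, with Taylor remainder of second order, extend to a function with Lipschitz gradient. This gives \(\sigma\) on \(\mathbb R^n\) with \(\sigma(x(t))=t\) and \(\nabla\sigma(x(t))=\theta(t)\).

Second, a Lipschitz function on a compact set has a bounded Lipschitz extension that is smooth off the set. For a vector \(e\), to be chosen later, this gives such a field \(E\) with \(\Phi(t)E(x(t))=e\).

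A *competitor* is a solution of
\[
\dot{\bar x}=f(\bar x,v(t))+r(t)E(\bar x),\qquad 0\le r(t)\le d(\bar x(t))\le1,
\]
that goes from \(x(0)\) to \(x(T)\) in a time \(S\le T\). For a competitor put \(D=\int_0^Sd(\bar x)\,dt\).

**Lemma 5.** *A competitor with \(D=0\) coincides with \(x(t)\). If there is a sequence of competitors with*
\[
D>0,\qquad \max d(\bar x)\to0,\qquad D^{-1}\int r\,dt\to c>0,
\]
*then there are sums \(w_i\in W\) of bounded height with \(\operatorname{dist}(-ce-w_i,K_1)\to0\).*

*Proof.* We first compare \(\bar x\) and \(x\) at equal times. By (III), the function \(\sigma(\bar x(t))-t\) has derivative at most \(Md(\bar x)\). It equals 0 at \(t=0\) and \(T-S\ge0\) at \(t=S\). Its absolute value is therefore at most \(MD\) throughout. If \(x(t')\) is a point of \(\Gamma\) nearest to \(\bar x(t)\), then \(|\sigma(\bar x(t))-t'|\le Md(\bar x(t))\). For \(y=\bar x-x\) we conclude that
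\[
T-S\le MD,\qquad |y(t)|\le M\bigl(d(\bar x(t))+D\bigr).
\]
This proves the first assertion.

Now take the given sequence, along which \(D\to0\). Continue each \(\bar x\) to \([S,T]\) with \(v=u\) and \(r=0\). The functions \(y\) are uniformly Lipschitz, vanish at 0, and satisfy \(|\dot y-b(t,v(t))|\le M|y|\). Moreover,
\[
\int_0^T|y|\,dt\le MD,\qquad \max|y|\le M\sqrt D,\qquad y(T)=(T-S)p_-(T)+o(D). \tag{15}
\]

Next we magnify the motion at each corner \(\tau=\tau_j\) by putting \(t=\tau+\sqrt D\,s\). Pass to a subsequence along which, on bounded intervals of \(s\), the functions \(y/\sqrt D\) converge uniformly to a function \(Y=Y_j\), and the controls converge weakly to a relaxed control \(\mu_s\). By (15), \(Y\) is Lipschitz and integrable on \(\mathbb R\), so \(Y(\pm\infty)=0\). The vector \(p_\pm+Y'(s)\) is the \(\mu_s\)-mean of \(f(x(\tau),v)\).

This vector lies in \(F(\tau)\) for almost all \(s\). To see this, take the smallest face of \(V(\tau)\) that contains \(F(\tau)\) and almost all these vectors. If it is not \(F(\tau)\), it carries a nonnegative affine function \(\ell\), not identically zero, that vanishes on \(F(\tau)\). Since \(Y(\pm\infty)=0\), we get \(\int\ell(p_\pm+Y')\,ds=0\), contrary to the minimality of the face. In particular, the \(\mu_s\)-mean of \(f_x(x(\tau),v)\) is \(J(p_\pm+Y')\).

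The functions \(Y_j\) are now fixed. Let \(\psi\) be any adjoint vector satisfying (5) and (13), and put
\[
a(t,v)=\psi(t)\bigl(f_x(x(t),v)-f_x(x(t),u(t))\bigr).
\]
Then \(\frac d{dt}(\psi y)=\psi b+ay+r\psi E(\bar x)+o(|y|)\). Integrating, and using (15) and \(H(T)\ge0\), we obtain
\[
-c\,\psi(T)e\le\liminf\frac1D\int_0^T(\psi b+ay)\,dt. \tag{16}
\]
We estimate this integral separately outside and inside the intervals \(|t-\tau_j|\le R\sqrt D\), with \(R\) fixed.

By (II), the functions \(a\) and \(b\) extend continuously to each of the closed intervals into which the corners divide \([0,T]\). At each instant of such an interval Lemma 4 applies, with \(F=F_\pm(t)-p_\pm(t)\) and \(\Lambda=\psi(t)J\). The required symmetry is (13). The resulting inequality persists at nearby instants with a slightly larger \(\delta\).

A partition of unity in \(t\) therefore gives, for any \(\delta>0\), a \(C^1\) function \(P(t,y)\) on this interval, homogeneous of degree 2 in \(y\), with \(ay\le P_yb+\delta|y|\). Along our motions \(P_yb=\frac d{dt}P(t,y)+O(|y|^2)\). Also \(\psi b\le0\), and by (15) both \(\int|y|^2dt\) and \(|y(T)|^2\) are \(o(D)\). Hence the outside part contributes to (16), in the upper limit, at most
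\[
M\delta+M_\delta\sum_j\bigl(|Y_j(R)|^2+|Y_j(-R)|^2\bigr),
\]
where the constants do not depend on \(R\), and \(M\) does not depend on \(\delta\).

Inside we use (6), in which the first term on the right is nonpositive. By weak convergence, the contribution of \(\tau_j\) is at most
\[
\int_{-R}^R\psi(\tau_j)\bigl(s[p_\pm,Y_j']+J(Y_j')Y_j\bigr)ds .
\]
Here \(J(Y')Y=\frac12[Y,Y']+\frac12(J(Y)Y)'\). Letting first \(R\to\infty\) and then \(\delta\to0\), we find
\[
-c\,\psi(T)e\le\sum_j\int_{\mathbb R}\psi(\tau_j)\Bigl(s[p_\pm,Y_j']+\frac12[Y_j,Y_j']\Bigr)ds. \tag{17}
\]
The integrals are defined because the first term is nonpositive by (7) and the second is integrable.

It remains to replace each \(Y=Y_j\) by functions of compact support, in a way that does not depend on \(\psi\). Since \(Y\) is integrable, there are \(R_i\to\infty\) such that \(\eta_i=|Y(R_i)|+|Y(-R_i)|\) satisfies \(R_i\eta_i\to0\).

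The subspaces \(\{\int_0^R\vartheta Y'ds:\vartheta\in L^\infty\}\) increase with \(R\), so they are constant for \(R\ge R_*\). The largest of them contains \(Y(R_i)=-\int_{R_i}^\infty Y'ds\). The same reasoning applies for \(s<0\). Thus there are scalar functions \(\vartheta_i\), supported in a fixed bounded interval, with
\[
|\vartheta_i|\le M\eta_i,\qquad \int_0^\infty\vartheta_iY'ds=-Y(R_i),\qquad\int_{-\infty}^0\vartheta_iY'ds=Y(-R_i).
\]
For large \(i\) put \(\lambda_i=(1+\vartheta_i)/(1+M\eta_i)\) on \([-R_i,R_i]\) and \(\lambda_i=0\) elsewhere. Define \(\tilde Y_i\) by
\[
\tilde Y_i'=\lambda_iY',\qquad \tilde Y_i(0)=Y(0)/(1+M\eta_i).
\]
Then \(\tilde Y_i\) vanishes for \(|s|\ge R_i\). Since \(0\le\lambda_i\le1\), the path \(sp_\pm+\tilde Y_i\) is a packet, and its value at 0 stays bounded.

Passing from \(Y\) to \(\tilde Y_i\) multiplies the nonpositive first term in (17) by \(\lambda_i\), which can only increase it. Further, \(|\tilde Y_i-Y|=O(\eta_i)\) on \([-R_i,R_i]\), so \(\tilde Y_i\to Y\) in \(L^1\). As \(\lambda_i\to1\) pointwise, it follows that \(\int[\tilde Y_i,\tilde Y_i']\to\int[Y,Y']\).

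The sums \(w_i\in W\) formed from these packets therefore satisfy
\[
\psi(T)(-ce-w_i)\le\epsilon_i|\psi(T)|,
\]
where \(\epsilon_i\to0\) does not depend on \(\psi\). This holds for every \(\psi(T)\) that is nonpositive on \(K_1\). Hence \(\operatorname{dist}(-ce-w_i,K_1)\le\epsilon_i\). ∎

*Proof of Theorem 2.* Let \(K\ne\mathbb R^n\). We choose \(e\) so that the sums \(w_i\) of Lemma 5 cannot exist. If \(K\) lies in a hyperplane, any \(e\) outside that hyperplane will do.

Otherwise take \(e\in\operatorname{ri}K_1\). Suppose that \(-w_i=z_i+ce+o(1)\), with \(z_i\in K_1\) and bounded heights. Then \(\pi w_i\to0\). Lemma 2, with \(\omega=-\pi w_i\), gives \(w_i'\in W\cap L\) with \(w_i'-w_i\to0\). Now \(-w_i'=z_i+ce+o(1)\), and the remainder lies in \(L\). So \(-w_i'\in\operatorname{ri}K_1\) for large \(i\). By Lemma 3, \(K=\mathbb R^n\), a contradiction.

With this \(e\), Lemma 5 provides numbers \(1>\varepsilon_1>\varepsilon_2>\dots\to0\) such that
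\[
\int r\,dt\le2^{-j-2}D\quad\text{for every competitor with }\max d(\bar x)\le\varepsilon_j. \tag{18}
\]
Let \(M\) bound the speed of all competitors, and put \(\gamma_j=\varepsilon_{j+1}^2/(4MT)\). Mollifying \(\max(d-\gamma_j/2,0)\) at radius \(\gamma_j/4\) gives a smooth function \(\varphi_j\ge0\) that vanishes near \(\Gamma\) and satisfies
\[
|\nabla\varphi_j|\le1,\qquad d-\gamma_j\le\varphi_j\le d.
\]
Put
\[
\rho=\sum_{j\ge1}2^{-j}\varphi_j,\qquad g=\rho E .
\]
The function \(\rho\) is \(C^1\), satisfies \(0\le\rho\le d\), and vanishes on \(\Gamma\) with its gradient. The field \(E\) is bounded, Lipschitz, and smooth off \(\Gamma\). Hence \(g\) is \(C^1\) and vanishes on \(\Gamma\) with its derivative.

Consider a trajectory of \(f+g\) that goes from \(x(0)\) to \(x(T)\) in time at most \(T\), within the set \(d\le\varepsilon_1\). It is a competitor with \(r=\rho(\bar x)\). If it leaves \(\Gamma\), then \(\varepsilon_{j+1}<\max d(\bar x)\le\varepsilon_j\) for some \(j\). The bound on the speed gives \(D\ge\varepsilon_{j+1}^2/(2M)=2\gamma_jT\). Consequently
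\[
\int r\,dt\ge2^{-j}(D-\gamma_jT)\ge2^{-j-1}D,
\]
contrary to (18). Thus \(D=0\), and the trajectory is \(x(t)\).

Finally take a smooth \(\lambda\), with \(0\le\lambda\le1\), equal to 1 near \(\Gamma\) and supported in \(d<\varepsilon_1\). Trajectories of \(\lambda(f+g)\) issuing from \(x(0)\) stay where \(\lambda>0\), and are trajectories of \(f+g\) traversed no faster. So \(x(t)\) is the only one that reaches \(x(T)\) by the time \(T\). ∎

In several cases the criterion can be expressed by one adjoint vector.

**Theorem 3.** *Assume (I)–(III).*

*(a) Let \(\dim F(t)\le1\) for all \(t\), as happens for control-affine systems with one input. Then \(x(t)\) is realizable if and only if it satisfies the maximum principle.*

*(b) Let \(F(\tau)\) be a segment at every corner, or let there be no corners. Then \(x(t)\) is realizable if and only if some \(\psi\ne0\) satisfies (5) and (13).*

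*(c) Let the solutions of (5) span a space of dimension at most one. Then \(x(t)\) is realizable if and only if some \(\psi\ne0\) satisfies (5), (13) and (14).*

*Proof.* If \(F(\tau)\) is a segment, then \([Y,Y']=0\) for every packet at \(\tau\). In case (b), therefore, (4) and (7) give \(W\subset K_0\), and \(K=K_1\) is closed and convex.

Since \(p_\pm\) is a relative interior point of \(F_\pm\), relation (7) shows that every real multiple of \(\Phi(t)[p_\pm,p]\), \(p\in F_\pm\), lies in \(K_0\). In case (a) these multiples include all vectors (3), so \(K=K_0\).

In case (c) the cone \(K\) is invariant under translations along a hyperplane. It is thus a hyperplane, a closed half-space or the whole space. In each case the assertion follows from Theorem 2. ∎

The following example shows that the packets cannot be omitted, and that \(K\) cannot be replaced by its convex hull. In \(\mathbb R^7\), with a parameter \(\kappa\ge0\) and controls satisfying \(|u^0|+\dots+|u^4|\le1\), consider
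\[
\dot\xi=u^0,\quad \dot z^i=u^i\ \ (i=1,\dots,4),\quad \dot\eta=z^1u^2-z^3u^4,\quad \dot\zeta=1-\xi+\kappa(z^1u^2+z^3u^4).
\]
On \(-1\le t\le1\) take \(u^0=\operatorname{sign}t\), \(u^1=\dots=u^4=0\), \(\xi=|t|\), \(z=0\). The solutions of (5) are given by \(\psi_z=0\) and \(\psi_\xi=t\psi_\zeta\), with constants \(\psi_\zeta\ge0\) and \(\psi_\eta\). For them \(H=\psi_\zeta\).

Conditions (I)–(III) hold, and the faces \(F_\pm(t)\) are points. So the maximum principle and (13) are satisfied for every \(\kappa\). Transported to the corner \(t=0\), the cone \(K_1\) is \(\{\eta=0,\ \zeta\le0\}\).

The \(z\)-component of a packet is a loop. Let \(l\) be its length in the norm \(|z|_1=\sum|z^i|\), and put \(\alpha=\oint z^1dz^2\), \(\beta=\oint z^3dz^4\). The \(\eta\)-component of \(w\) is \(\alpha-\beta\), and its \(\zeta\)-component is \(\kappa(\alpha+\beta)-\int Y^\xi ds\). We have \(4|\alpha|\le\oint|dz^1|\oint|dz^2|\), and likewise for \(\beta\). Together with the constraint on the control, this gives
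\[
\int Y^\xi ds\ge\int|s|\,|z'|_1\,ds\ge\frac{l^2}4\ge4\bigl(\sqrt{|\alpha|}+\sqrt{|\beta|}\bigr)^2 .
\]
Equality holds for two squares traversed at unit speed during \(|s|\le l/2\). Hence \(K\) consists of the vectors for which, with some \(\alpha\) and \(\beta\),
\[
\eta=\alpha-\beta,\qquad\zeta\le\kappa(\alpha+\beta)-4\bigl(\sqrt{|\alpha|}+\sqrt{|\beta|}\bigr)^2 .
\]

For \(\kappa>8\) this is the whole space, and the extremal is not optimal for any tangent system. For \(\kappa\le8\) the cone misses \((\eta,\zeta)=(0,1)\), and the extremal is realizable. For \(4<\kappa\le8\) the cone contains \((\pm1,\kappa-4)\) and \((0,-1)\), so it lies in no half-space. In this range the trajectory is optimal for a tangent system, although no nonzero solution of (5) satisfies (14).

We close with the limits of the result and the sources of the method. Condition (III) cannot simply be dropped: for \(\dot x^1=u\), \(\dot x^2=0\), \(|u|\le1\), the motion with \(u=1/2\) is not realizable, yet all its variations lie on a line. Without (II), one curve can be generated by relaxed controls with different adjoint equations. This leads to the additional necessary conditions of Kaśkosz [10] and of Avakov and Magaril-Il'yaev [11], and that case is not treated here. Theorem 2 concerns the \(C^1\) class of [1], and does not assert that \(g\) can be taken smoother.

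The use of Brouwer's theorem and of rapid switching in Theorem 1 is classical [2, 12]. The function \(P\) extends the integration by parts in Goh's transformation [3], and is used like a corrector in homogenization [13]. Magnification of a corner is familiar from sub-Riemannian geometry [14].
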